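# PRIMAL-DUAL AFFINE SCALING FOR SEMIDEFINITE PROGRAMMING FROM ALMOST EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Vanderbei found a semidefinite program on which primal-dual affine scaling fails from certain starting points. We ask what happens from a typical starting point. We consider problems of order $n$ with $m$ constraints whose optimal pair $(X^*,Z^*)$ is nondegenerate and strictly complementary, with both matrices nonzero.

Suppose that $X^*$ has rank one and $m<n$. From almost every interior feasible point, the algorithm with the HRVW/KSH/M direction converges to a non-optimal point for every sufficiently small step fraction; how small depends on the starting point. If $m=n$, the same statement holds with "optimal" in place of "non-optimal". These two conclusions extend to every rank when $m$ takes its smallest and its largest possible value, respectively.

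For every rank, every $m$ and each of four search directions, we also find a threshold for the step fraction. Below it, an open set of starting points converges within a wide neighborhood of the central path. Above it, apart from finitely many fractions, only a null set does. The threshold is $1$ for the AHO direction and $0$ for the MT direction. For the HRVW/KSH/M direction it is $0$ unless $m$ is largest possible. For the NT direction we characterize when it equals $1$.

*Key words and phrases.* Semidefinite programming, primal-dual interior-point method, affine-scaling algorithm, generic behavior.

## 1. INTRODUCTION

Let $\mathcal S(n)$ be the space of real symmetric $n\times n$ matrices, with $C\bullet X=\operatorname{tr}(CX)$. We study the semidefinite programming (SDP) problem and its dual,

$$\min\{C\bullet X \mid A_i\bullet X=g_i\ (i=1,\dots,m),\ X\succeq0\},\qquad \max\Big\{g^tu \Bigm| Z+\sum_i u_iA_i=C,\ Z\succeq0\Big\}, \tag{1}$$

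where the $A_i$ are linearly independent. Put $L=\{H\in\mathcal S(n)\mid A_i\bullet H=0\text{ for all }i\}$. Let $\mathcal F^o$ be the set of feasible pairs with $X,Z\succ0$.

A *primal-dual affine-scaling* direction $(\Delta X,\Delta Z)\in L\times L^\perp$ is a Newton direction for a symmetrized form of $XZ=0$. Given a *step fraction* $\lambda\in(0,1)$, the algorithm repeats

$$(X^+,Z^+)=(X,Z)+\alpha(\Delta X,\Delta Z),\qquad \alpha=\lambda\hat\alpha, \tag{2}$$

where $\hat\alpha$ is the largest step that keeps both matrices positive semidefinite.

Polynomial bounds for such directions were obtained by Monteiro, Adler and Resende [14] for linear programming, and by de Klerk, Roos and Terlaky [6] for SDP with the NT direction. Their step lengths shrink as the requested accuracy grows. A different, Dikin-type direction for linear programming is studied as a dynamical system in [5].

For a fixed fraction, Muramatsu [16] showed that the primal affine-scaling algorithm can fail on a $2\times2$ problem. On the same problem, Muramatsu and Vanderbei [17] proved that (2) fails with the HRVW/KSH/M and MT directions when started suitably close to the boundary. They also showed that the continuous AHO trajectory can fail there, whereas the NT algorithm always succeeds.

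This leaves two questions. Is failure caused by a specially chosen problem and starting point, or should it be expected? Does the ranking of the directions on that example persist on other problems? We answer the first question for the HRVW/KSH/M direction with small fractions, on all nondegenerate, strictly complementary problems with a rank-one solution and on some others. We answer the second in every rank, for convergence inside a wide neighborhood of the central path.

The closest earlier work concerns local behavior. Kojima, Shida and Shindoh [9] showed by an example that the HRVW/KSH/M predictor step can be poor near an optimal solution. Sim and Zhao [19] studied the continuous trajectories of this direction and found that their derivatives can be unbounded at the optimum. Lu and Monteiro [12] analyzed the weighted paths associated with the MT direction. The block scaling by the square root of the duality gap in Section 2 comes from this line of work.

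The four directions are defined next. We write

$$R=XZ+\Delta X\,Z+X\,\Delta Z,\qquad \operatorname{sym}H=(H+H^t)/2 .$$

**1.1. The HRVW/KSH/M Direction.** This direction [8, 10, 13], abbreviated HKM below, solves

$$\operatorname{sym}(SR)=0 \tag{3}$$

with $S=Z$. Equivalently,

$$\Delta X=-\operatorname{sym}(X\tilde ZZ^{-1}),\qquad \tilde Z=Z+\Delta Z. \tag{4}$$

The condition $\Delta X\in L$ then says that $\tilde Z$ minimizes $\operatorname{tr}(Z'XZ'Z^{-1})$ over $Z'\in Z+L^\perp$.

**1.2. The MT Direction.** This is the Newton direction for $X^{1/2}ZX^{1/2}=0$ [15]. With an auxiliary $V\in\mathcal S(n)$, it solves

$$VZX^{1/2}+X^{1/2}ZV+X^{1/2}(Z+\Delta Z)X^{1/2}=0,\qquad VX^{1/2}+X^{1/2}V=\Delta X. \tag{5}$$

**1.3. The AHO Direction.** This direction [2] solves (3) with $S=I$. The AHO and MT systems may be singular, and the algorithm is undefined at such points.

**1.4. The NT Direction.** This direction [18] solves (3) with $S=W^{-1}$, where $W\succ0$ and $WZW=X$; see [20]. The HKM and NT directions are uniquely defined throughout $\mathcal F^o$. They are invariant under $(X,Z)\mapsto(GXG^t,\tau G^{-t}ZG^{-1})$, for invertible $G$ and $\tau>0$, when the data are transformed accordingly.

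**1.5. Notation and Organization.** "Null" and "almost every" refer to Lebesgue measure. Matrices carry the Frobenius norm, and linear operators on matrices carry the induced norm. The letters $c$ and $M$ denote positive constants that may change from line to line.

Section 2 states our assumption and introduces coordinates around the optimal solution.

Section 3 deals with the HKM direction and small step fractions. Theorem 3 shows that, on the problems described in the abstract, the algorithm converges to a non-optimal point from almost every start. The limiting duality gap is $\exp(-\Theta(1/\lambda))$. Thus on these problems the fraction must shrink with the logarithm of the requested accuracy.

Section 4 treats all ranks and all fractions. Theorem 9 gives the threshold for convergence inside a wide neighborhood. In this respect AHO is the most robust of the four directions.

Section 5 deals with the NT direction. Theorem 13 shows that its threshold equals $1$ only for a special geometry, which is automatic in the example of [17].

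Section 6 lists what we have not proved.

## 2. THE SDP PROBLEMS

For all four directions $\operatorname{tr}R=0$. Hence a step $\alpha$ multiplies the gap $X\bullet Z$ by $1-\alpha$, and $\hat\alpha\le1$. Let $p_1,\dots,p_{2n}$ be the eigenvalues of $-X^{-1}\Delta X$ together with those of $-Z^{-1}\Delta Z$. Then $\hat\alpha=1/\max_ip_i$.

**Lemma 1.** *For the HKM, NT and MT directions, $\operatorname{tr}(R(XZ)^j)=0$ for every integer $j$. In particular, $\sum_ip_i=n$.*

*Proof.* For HKM and NT, $SR$ is skew-symmetric and $(XZ)^jS^{-1}$ is symmetric. For MT, (5) shows that $R$ is the commutator of $VX^{-1/2}$ and $XZ$. The last assertion is the case $j=-1$. □

The following assumption is in force for the rest of the paper.

**Assumption.** Problem (1) has a strictly complementary, primal and dual nondegenerate optimal pair $(X^*,Z^*)$. The ranks $r=\operatorname{rank}X^*$ and $s=n-r=\operatorname{rank}Z^*$ are both positive.

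Strict complementarity and nondegeneracy are generic properties [1]. After an orthogonal change of basis and a positive diagonal congruence, we have

$$X^*=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad Z^*=\begin{pmatrix}0&0\\0&I_s\end{pmatrix}.$$

We label the two blocks $B$ and $N$. Nondegeneracy means that $H\mapsto H_{NN}$ maps $L$ onto $\mathcal S(s)$ and that $H\mapsto H_{BB}$ maps $L^\perp$ onto $\mathcal S(r)$. It follows that the optimal pair is unique and that $\mathcal F^o\ne\emptyset$. Consequently, feasible pairs with bounded gap form a bounded set.

Define

$$U=\{H_{BN}\mid H\in L,\ H_{NN}=0\}\subset\mathbb R^{r\times s},$$

and let $\Pi$ be the orthogonal projection onto $U$.

**Lemma 2.** *We have $U^\perp=\{H_{BN}\mid H\in L^\perp,\ H_{BB}=0\}$ and $\dim U^\perp=m-r(r+1)/2$. The maps*

$$L\to U\times\mathcal S(s),\ H\mapsto(\Pi H_{BN},H_{NN}),\qquad L^\perp\to U^\perp\times\mathcal S(r),\ H\mapsto((I-\Pi)H_{BN},H_{BB})$$

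*are isomorphisms.*

*Proof.* By dual nondegeneracy, no nonzero element of $L$ is supported on the $BB$ block. Together with primal nondegeneracy, this makes the first map bijective. Thus $\dim U=\dim L-s(s+1)/2$.

In the same way, the space displayed for $U^\perp$ has dimension $m-r(r+1)/2$. It is orthogonal to $U$, and the two dimensions add up to $rs$. The second map is treated like the first. □

Therefore

$$r(r+1)/2\le m\le r(r+1)/2+rs .$$

The lower end corresponds to $U^\perp=\{0\}$. The upper end corresponds to $U=\{0\}$, in which case $X^*$ is a vertex of the primal feasible region. For $r=1$ we have $\dim U=n-m$.

For $(X,Z)\in\mathcal F^o$, put $\varepsilon=\sqrt{X\bullet Z}$. Write the coordinates of $X-X^*$ and $Z-Z^*$ in Lemma 2 as $(\varepsilon a,\varepsilon^2P)$ and $(\varepsilon b,\varepsilon^2Q)$. Since $(X-X^*)\bullet(Z-Z^*)=0$, we have $\operatorname{tr}P+\operatorname{tr}Q=1$. We use

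$$y=(\varepsilon,z),\qquad z=(a,b,P,Q),\qquad \operatorname{tr}P+\operatorname{tr}Q=1,$$

as smooth coordinates on $\mathcal F^o$.

With $D=\operatorname{diag}(I_r,\varepsilon I_s)$, define $\hat X=D^{-1}XD^{-1}$ and $\hat Z=\varepsilon^{-2}DZD$. These are polynomials in $y$, and

$$\hat X=\begin{pmatrix}I&a\\a^t&P\end{pmatrix}+O(\varepsilon),\qquad \hat Z=\begin{pmatrix}Q&b\\b^t&I\end{pmatrix}+O(\varepsilon).$$

The product $\hat X\hat Z$ is similar to $XZ/\varepsilon^2$.

We scale a direction in the same way and call its coordinates $(\Delta a,\Delta b,\Delta P,\Delta Q)$. The scaled directions $\Delta\hat X$ and $\Delta\hat Z$ lie in orthogonal complements $L_\varepsilon$ and $L_\varepsilon^\perp$. These subspaces depend analytically on $\varepsilon\in\mathbb R$. At $\varepsilon=0$ they consist of the matrices

$$\begin{pmatrix}0&\Delta a\\ \Delta a^t&\Delta P\end{pmatrix}\ \ (\Delta a\in U),\qquad \begin{pmatrix}\Delta Q&\Delta b\\ \Delta b^t&0\end{pmatrix}\ \ (\Delta b\in U^\perp).$$

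A step of length $\alpha$ becomes

$$T_\alpha(y)=\Big(\sqrt{1-\alpha}\,\varepsilon,\ \frac{a+\alpha\Delta a}{\sqrt{1-\alpha}},\ \frac{b+\alpha\Delta b}{\sqrt{1-\alpha}},\ \frac{P+\alpha\Delta P}{1-\alpha},\ \frac{Q+\alpha\Delta Q}{1-\alpha}\Big). \tag{6}$$

Let $\mathcal O=\{y\mid\hat X\succ0,\ \hat Z\succ0\}$, where $\varepsilon\le0$ is allowed. By invariance, the scaled HKM and NT directions are those of the pair $(\hat X,\hat Z)$ for the subspace $L_\varepsilon$. They are therefore analytic on $\mathcal O$.

A subset of $\mathcal F^o$ on which the gap is bounded and $\lambda_{\min}(XZ)\ge c\,X\bullet Z$ has compact closure in $\mathcal O$. Indeed, the diagonal blocks of $\hat X$ and $\hat Z$ are bounded on such a set, and $\det(\hat X\hat Z)\ge c^n$.

Finally, we put

$$e=a+b,\qquad \Xi=P-a^ta,\qquad \Theta=Q-bb^t,\qquad \Phi=\log\det(\hat X\hat Z).$$

One step changes $\Phi$ by

$$\Phi^+-\Phi=\sum_{i=1}^{2n}\log(1-\alpha p_i)-n\log(1-\alpha). \tag{7}$$

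## 3. THE HKM DIRECTION WITH SMALL STEP FRACTIONS

This section is devoted to the following theorem.

**Theorem 3.** *Under the Assumption, run (2) with the HKM direction.*

*(a) Suppose that $r=1$ and $m<n$, or that $m=r(r+1)/2$. For almost every starting point in $\mathcal F^o$ there are $\lambda_0,c_1,c_2>0$ such that, for every $\lambda\in(0,\lambda_0]$, the iterates converge to a non-optimal point and*

$$\exp(-c_1/\lambda)\le\lim_{k\to\infty}X_k\bullet Z_k\le\exp(-c_2/\lambda).$$

*(b) Suppose that $m=r(r+1)/2+rs$; for $r=1$ this means $m=n$. For almost every starting point there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, the iterates converge to $(X^*,Z^*)$.*

The theorem covers every problem satisfying the Assumption with $r=1$ or with $m\le3$.

The idea is as follows. The continuous trajectory drives $b$ to zero and leaves $a$ at a limit, which in case (a) is almost never zero. Each discrete step then multiplies $a$ by about $(1-\alpha/2)/\sqrt{1-\alpha}>1$, and this pushes $\hat X$ to the boundary.

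We first compute the direction at $\varepsilon=0$. Define a symmetric operator $K=K(z)$ on $U^\perp$ by

$$\langle\beta,K\beta\rangle=\min_{\Gamma\in\mathcal S(r)}\|(\Gamma+e\beta^t)\Theta^{-1/2}\|^2+\operatorname{tr}(\Theta^{-1}\beta\,\Xi\,\beta^t). \tag{8}$$

It is positive definite if $\Theta,\Xi\succ0$. When $U^\perp=\{0\}$ we set $\|K\|=0$.

**Lemma 4.** *The scaled HKM direction extends analytically to a neighborhood of the set $\{\varepsilon=0,\ \hat X\succeq0,\ \hat Z\succ0\}$. On that set:*

*(i) $\Delta b=-(I+K)^{-1}b$;*

*(ii) if $b=0$, then $\Delta a=-a/2$, $\Delta P=-P$ and $\Delta Q=-Q$;*

*(iii) $\operatorname{tr}(\Theta+\Delta Q-\Delta b\,b^t-b\,\Delta b^t)=\langle b,(I+K)^{-1}b\rangle$;*

*(iv) $K(\tau a,0,P,Q)\preceq K(a,0,P,Q)$ for $\tau\ge1$.*

*Proof.* The form $H\mapsto\operatorname{tr}(H\hat XH\hat Z^{-1})$ is positive definite on $L_0^\perp$. Indeed, if it vanishes then $\hat XH=0$, and the first block row gives $H_{BN}=0$ and then $H_{BB}=0$. This proves the extension.

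Put $\beta=\Delta b$ and $\Gamma=\Theta+\Delta Q-\beta b^t-b\beta^t$. With $f=\binom{I}{a^t}$ and $l=\binom{I}{-b^t}$, we have

$$\hat X=ff^t+\operatorname{diag}(0,\Xi),\qquad \hat Z^{-1}=l\,\Theta^{-1}l^t+\operatorname{diag}(0,I),\qquad (\hat Z+\Delta\hat Z)\,l=\binom{\Gamma+b\beta^t}{\beta^t}.$$

So the function minimized in Section 1.1 equals

$$\|(\Gamma+e\beta^t)\Theta^{-1/2}\|^2+\operatorname{tr}(\Theta^{-1}\beta\,\Xi\,\beta^t)+\|e+\beta\|^2+\operatorname{tr}\Xi .$$

Minimizing over $\Gamma$ and then over $\beta\in U^\perp$ gives (i).

Optimality in $\Gamma$ says that $(\Gamma+e\beta^t)\Theta^{-1}$ is skew-symmetric. Hence $\operatorname{tr}\Gamma=-\langle e,\beta\rangle=-\langle b,\beta\rangle$, which is (iii).

If $b=0$, then $\beta=0$ and $\Gamma=0$. Thus $\hat Z+\Delta\hat Z=\operatorname{diag}(0,I)$, and (4) gives (ii).

Finally, for $b=0$,

$$\langle\beta,K\beta\rangle=\operatorname{tr}(Q^{-1}\beta P\beta^t)+\Big[\min_\Gamma\|(\Gamma+a\beta^t)Q^{-1/2}\|^2-\|a\beta^tQ^{-1/2}\|^2\Big].$$

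The bracket is nonpositive and homogeneous of degree two in $a$. This proves (iv). □

Let $\mathcal E=\{y\in\mathcal O\mid\varepsilon=0,\ b=0\}$. The next lemma describes the algorithm near $\mathcal E$, uniformly in $\lambda$.

**Lemma 5.** *Let $\bar y=(0,\bar a,0,\bar P,\bar Q)\in\mathcal E$ and $\bar\lambda\in(0,1)$ satisfy $\|K(\bar z)\|^2<1-\bar\lambda$. There are a neighborhood $\mathcal V$ of $\bar y$ and constants $c_1,c_2>0$ such that the following holds for all $y_0\in\mathcal V$ with $\varepsilon_0>0$ and all $\lambda\le\bar\lambda$.*

*(a) If $\bar a\ne0$, the iterates converge and $\exp(-c_1/\lambda)\le\varepsilon_\infty^2/\varepsilon_0^2\le\exp(-c_2/\lambda)$.*

*(b) If $U=\{0\}$, the iterates converge to $(X^*,Z^*)$.*

*Proof.* Suppose first that $\bar a\neq0$. Let $\tau^*>1$ be the first $\tau$ for which $\bar P-\tau^2\bar a^t\bar a$ is singular, and put

$$\mathcal R=\{(0,\tau\bar a,0,\bar P,\bar Q)\mid1\le\tau\le\tau^*\}.$$

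By Lemma 4, $\mathcal R$ has a compact neighborhood $\mathcal N$ on which the direction is analytic, $\hat Z\succ0$ and $\|K\|^2<1-\bar\lambda$.

For an eigenvalue $\kappa$ of $K$,

$$\frac{(1-\alpha/(1+\kappa))^2}{1-\alpha}=1-\frac{\alpha(1-\alpha-\kappa^2)}{(1-\alpha)(1+\kappa)^2}.$$

Put $\omega=\varepsilon+\|b\|$. On $\mathcal N$, for $\alpha\le\bar\lambda$, Lemma 4 and (6) give

$$\varepsilon^+\le(1-\alpha/2)\varepsilon,\qquad \|b^+\|\le(1-c\alpha)\|b\|+M\alpha\varepsilon,$$

$$a^+=\frac{1-\alpha/2}{\sqrt{1-\alpha}}\,a+O(\alpha\omega),\qquad (P^+,Q^+)=(P,Q)+O(\alpha\omega).$$

Let $\|y_0-\bar y\|\le\delta$, and define

$$\tau_k=\prod_{j<k}\frac{1-\alpha_j/2}{\sqrt{1-\alpha_j}}=\prod_{j<k}\Big(1+\frac{\alpha_j^2}{4(1-\alpha_j)}\Big)^{1/2}.$$

Assume inductively that $y_0,\dots,y_k\in\mathcal N$ and $\tau_k\le\tau^*+1$. The first two estimates give $\omega_{k+1}+\sum_{j\le k}\alpha_j\omega_j=O(\delta)$. The other two, with the one for $a$ divided by $\tau_{j+1}$, then give

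$$y_{k+1}=(0,\tau_{k+1}\bar a,0,\bar P,\bar Q)+O(\delta). \tag{9}$$

The constants are independent of $k$ and $\lambda$. Since $\hat X_{k+1}\succ0$, (9) forces $\tau_{k+1}\le\tau^*+O(\delta)$. For small $\delta$ this completes the induction. In particular,

$$\sum_k\alpha_k^2\le M. \tag{10}$$

In (7) we have $\sum_ip_i=n$, and one of the numbers $\alpha p_i$ equals $\lambda$. Hence $\Phi^+-\Phi\le M\alpha^2-\lambda^2/2$. By (10), $\Phi_k\le M-k\lambda^2/2$. As $\hat Z_k$ is uniformly positive definite,

$$x_k:=\lambda_{\min}(\hat X_k)\le M\exp(-k\lambda^2/(2n)). \tag{11}$$

We next bound $\hat\alpha$ in terms of $x$. At a point of $\mathcal R$, the matrices $\hat X$ and $\Delta\hat X$ have no common null vector $v\ne0$. Indeed, $\Delta\hat Xv=0$ gives $av_N=0$ by Lemma 4(ii), and then $\hat Xv=0$ gives $v_B=0$ and $\bar Pv_N=0$. For small $\delta$, it follows that $\|\hat Xv\|+\|\Delta\hat Xv\|\ge c$ at every iterate and for every unit vector $v$.

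Take $v$ with $\hat Xv=xv$. By (4), $v^t\Delta\hat Xv=O(x)$. The matrix $X'=\hat X+\hat\alpha\Delta\hat X$ is bounded and positive semidefinite, so

$$\|X'v\|^2\le Mv^tX'v=O(x).$$

Consequently $c\hat\alpha\le\hat\alpha(x+\|\Delta\hat Xv\|)=O(\sqrt x)$. With (11) this gives

$$\sum_k\alpha_k\le M\lambda\sum_{k\ge0}\exp(-k\lambda^2/(4n))=O(1/\lambda).$$

The directions are bounded, so the iterates converge. The lower bound in (a) follows from $\varepsilon_\infty^2=\varepsilon_0^2\prod_k(1-\alpha_k)$.

For the upper bound, (9) and (11) force $\tau_\infty\ge(1+\tau^*)/2$ when $\delta$ is small. Thus $\sum\alpha_k^2\ge c$. Since $\alpha_k\le\lambda$, we get $\sum\alpha_k\ge c/\lambda$.

If $U=\{0\}$, then $a=0$ throughout, and the same estimates keep all iterates within $O(\delta)$ of $\bar y$. There $\hat\alpha\ge c$, so the gap tends to zero. □

**Remark.** Whenever $U\ne\{0\}$, Lemma 5(a) gives a nonempty open set of failing starts for every $\lambda\in(0,1)$. It suffices to take $\bar Q$ a multiple of $I$, $\bar P$ small, and $\bar a\ne0$ with $\bar a^t\bar a\prec\bar P$.

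We must show that almost every continuous trajectory leads to a point covered by Lemma 5. We use the following standard form of the center-stable manifold theorem. Its use for almost-everywhere statements in optimization follows [11].

**Lemma 6.** *Let $T(y)=\bar y+A(y-\bar y)+\phi(y)$, where $\phi(\bar y)=0$ and the Lipschitz constant of $\phi$ on the $\delta$-ball about $\bar y$ tends to zero with $\delta$. Suppose that $A$ has an eigenvalue of modulus greater than $1$. Then, for small $\delta$, the points whose orbits stay in this ball form a null set.*

*Proof.* Split the space into the invariant subspaces $E_1$ and $E_2$ belonging to eigenvalues of modulus $\le1$ and $>1$. Choose norms and numbers $1<\mu_1<\mu_2$ such that $\|Av\|\le\mu_1\|v\|$ on $E_1$ and $\|Av\|\ge\mu_2\|v\|$ on $E_2$.

For small $\delta$, the condition $\|v_2\|\ge\|v_1\|$ on the difference of two orbits in the ball is preserved, and under it $\|v_2\|$ grows geometrically. So each translate of $E_2$ contains at most one point of the set. Apply Fubini's theorem. □

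Consider now the differential equation $(\dot X,\dot Z)=(\Delta X,\Delta Z)$. The gap decays like $\exp(-t)$, and by Lemma 1 the spectrum of $XZ/(X\bullet Z)$ is constant. Each solution therefore exists for all forward time and stays in a compact subset of $\mathcal O$. We shift time so that $\varepsilon=\exp(-t/2)$. Then

$$\dot z=F(\varepsilon,z):=(a/2+\Delta a,\ b/2+\Delta b,\ P+\Delta P,\ Q+\Delta Q). \tag{12}$$

By Lemma 4, $F$ vanishes on $\mathcal E$, and

$$\dot b=Jb+O(\varepsilon),\qquad J=\tfrac12I-(I+K)^{-1}. \tag{13}$$

Lemma 4(iii) gives $\frac{d}{dt}\operatorname{tr}\Theta\ge c\|b\|^2-M\varepsilon$ for large $t$. Hence $\int^\infty\|b\|^2dt<\infty$. Since $\dot b$ is bounded, $b\to0$.

In each case of Theorem 3, an orthogonal change of basis in $\mathbb R^s$ splits the columns into two groups, one possibly empty, so that

$$U=\{(a_1,0)\},\qquad U^\perp=\{(0,b_2)\}, \tag{14}$$

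with $a_1$ and $b_2$ arbitrary. Let $P_2$ be the diagonal block of $P$ belonging to the second group, and put

$$X^\flat=\begin{pmatrix}I&0\\0&P_2\end{pmatrix},\qquad Z^\flat=\begin{pmatrix}Q&b_2\\b_2^t&I\end{pmatrix}.$$

**Lemma 7.** *Assume (14). Along every solution of (12), the eigenvalues of $X^\flat Z^\flat$ converge. For almost every starting point, their limits are distinct.*

*Proof.* At $\varepsilon=0$, the matrices $\hat Z$ and $\hat Z+\Delta\hat Z$ are each the direct sum of their $\flat$ part and an identity matrix. So the $\flat$ parts satisfy (4) by themselves. Equation (12) at $\varepsilon=0$ then gives

$$\frac d{dt}(X^\flat Z^\flat)=R^\flat+\tfrac12\big[\operatorname{diag}(0,I),\,X^\flat Z^\flat\big].$$

The proof of Lemma 1 applies to $R^\flat$. Thus the spectrum of $X^\flat Z^\flat$ is conserved by the field $F(0,\cdot)$.

The ordered eigenvalues are locally Lipschitz in $z$, and $F(\varepsilon,z)-F(0,z)=O(\varepsilon)$. Therefore they converge along (12), with error $O(\exp(-t/2))$.

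Let $\Sigma$ be the proper algebraic set of those $z$ for which $X^\flat Z^\flat$ has a repeated eigenvalue. The map

$$(Q,b_2,P_2)\mapsto(X^\flat)^{1/2}Z^\flat(X^\flat)^{1/2}$$

is a local diffeomorphism into the symmetric matrices, and the trace of its value is $\operatorname{tr}Q+\operatorname{tr}P_2$. If two limits coincide, averaging the two eigenvalues shows that

$$\operatorname{dist}(z(t),\Sigma)\le M\exp(-t/2)\quad\text{for large }t. \tag{15}$$

Fix a compact set $\mathcal C\subset\mathcal E$, viewed in $z$-space. At its points, $D_zF$ acts only on the $b$-component of a vector, and its $b$-block is the symmetric operator $J$. Since $K\succ0$, we have $J\succeq-(\frac12-3c)I$ for some $c\in(0,1/8)$.

Choose a Euclidean norm that gives the components other than $b$ a sufficiently small weight. Then, for some $\delta>0$ and $t_0\ge0$,

$$\langle v,D_zF\,v\rangle\ge-(\tfrac12-2c)\|v\|^2 \tag{16}$$

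at all times $t\ge t_0$, throughout the $2\delta$-neighborhood of $\mathcal C$.

Fix $t_1\ge t_0$ and $M$. Let $\mathcal B$ be the set of values $z(t_1)$ of solutions that stay within $\delta$ of $\mathcal C$ and satisfy (15) for all $t\ge t_1$. We claim that $\mathcal B$ is null.

Take $t$ large and put $\rho=\exp(-(\frac12-c)t)$. Cover the time-$t$ image of $\mathcal B$ by balls of radius $\rho$, centered in that image, with bounded overlap. By (16), when such a ball is carried backward to any time in $[t_1,t]$, it stays within $\exp(-ct)$ of the trajectory of its center. By Liouville's formula, the logarithm of the Jacobian of the backward flow varies over the ball by $O(t\exp(-ct))$.

We now use the tube bound of Wongkew [21]: for a fixed proper real algebraic set and $\eta\le\rho$, its $\eta$-neighborhood occupies a fraction $O(\eta/\rho)$ of any ball of radius $\rho$. By (15), the image of $\mathcal B$ occupies a fraction $O(\exp(-ct))$ of each of our balls.

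The pulled-back balls have bounded overlap and lie in a fixed bounded set. So $\operatorname{vol}\mathcal B=O(\exp(-ct))$. Letting $t\to\infty$ proves the claim.

Since $b\to0$, every solution with a repeated limit passes through one of countably many such sets $\mathcal B$. The flow maps are local diffeomorphisms between level sets of the gap. Hence the exceptional starts are null in each level set, and therefore null in $\mathcal F^o$. □

**Lemma 8.** *Assume (14). For almost every starting point, $y(t)$ converges to some $\bar y\in\mathcal E$ with $\|K(\bar z)\|<1$. If $U\ne\{0\}$, then also $\bar a\ne0$ for almost every starting point.*

*Proof.* Take a solution whose limits in Lemma 7 are distinct. For $b=0$, (14) gives $a\beta^t=0$ for all $\beta\in U^\perp$, so $K$ is the operator $\beta_2\mapsto Q^{-1}\beta_2P_2$. Also, $X^\flat Z^\flat=\operatorname{diag}(Q,P_2)$. Since $b\to0$, the eigenvalues of $K$ eventually stay away from $1$. Hence $J^{-1}$ is eventually bounded.

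Moreover $\dot z=O(\|b\|+\varepsilon)$, so $\dot J\to0$. By (13), for large $t$,

$$\frac d{dt}\langle b,Jb\rangle\ge c\|b\|^2-M\varepsilon^2 .$$

Integrating, we find that $\psi(t)=\int_t^\infty\|b\|^2$ satisfies $\psi\le M(-\dot\psi+\exp(-t))$. So $\psi$ decays exponentially, and $\int^\infty\|b\|\,dt<\infty$. Thus $y(t)$ converges to a point $\bar y\in\mathcal E$, at which $1$ is not an eigenvalue of $K$.

If $\|K(\bar z)\|>1$, then $J$ has a positive eigenvalue. Lemma 6 applies to the time-one map at $\bar y$. Countably many of the resulting balls cover all such points $\bar y$, so the corresponding starts form a null set.

It remains to treat limits with $\|K(\bar z)\|<1$ and $\bar a=0$, when $U\ne\{0\}$. On a small $\delta$-ball about such a point, $J\preceq-cI$. A solution staying in the ball therefore has $\int\omega\,dt=O(\delta)$, where $\omega=\varepsilon+\|b\|$.

Take two such solutions $y$ and $y'$ whose initial values differ only in $a$, and put $\sigma=\sup_t\|z-z'\|$. Since $F$ is smooth and vanishes on $\mathcal E$,

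$$\frac d{dt}(b-b')=J(b-b')+O((\omega+\omega')\sigma),\qquad \frac d{dt}(z-z')=O\big(\|b-b'\|+(\omega+\omega')\sigma\big).$$

The first equation gives $\int\|b-b'\|\,dt=O(\delta\sigma)$. The second then shows that $z-z'$ changes by $O(\delta\sigma)$ in total. For small $\delta$, the limits of $a$ and $a'$ are consequently different.

So each fiber in the $a$-direction contains at most one point whose solution stays in the ball and has $a\to0$. Fubini's theorem and a countable cover finish the proof. □

*Proof of Theorem 3.* Take a starting point outside the null set of Lemma 8, with limit $\bar y$. Choose $\bar\lambda>0$ such that $\|K(\bar z)\|^2<1-\bar\lambda$. The continuous trajectory enters the neighborhood $\mathcal V$ of Lemma 5 in finite time.

Algorithm (2) is Euler's method for this trajectory. On a compact neighborhood of the initial arc, its step lengths lie between $c\lambda$ and $\lambda$. For all sufficiently small $\lambda$, some iterate therefore lies in $\mathcal V$, with a gap between two positive constants that do not depend on $\lambda$. Lemma 5 gives both assertions. □

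## 4. ARBITRARY STEP FRACTIONS

We now allow every $r$ and $m$ permitted by the Assumption, and all four directions. We say that the algorithm *converges centrally* if all iterates are defined, $X_k\bullet Z_k\to0$, and

$$\inf_k\ \frac{\lambda_{\min}(X_kZ_k)}{X_k\bullet Z_k}>0. \tag{17}$$

Condition (17) says that the iterates remain in some wide neighborhood of the central path, however wide. For HKM and NT, it already implies that the gap tends to zero, because $\hat\alpha$ is bounded below on compact subsets of $\mathcal O$.

**Theorem 9.** *Under the Assumption, each of the four directions has a threshold $\lambda^*\in[0,1]$ with the following properties.*

*(a) For every $\lambda\in(0,\lambda^*)$, the algorithm converges centrally from a nonempty open set of starting points.*

*(b) For all but finitely many $\lambda\in(\lambda^*,1)$, it converges centrally only from a null set.*

*For the AHO direction $\lambda^*=1$, and for the MT direction $\lambda^*=0$. For the HKM direction, $\lambda^*=0$ if $m<r(r+1)/2+rs$, and $\lambda^*=1$ otherwise.*

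Let $\mathcal M=\{y\in\mathcal O\mid\varepsilon=0,\ e=0\}$; it is parametrized by $P,Q\succ0$. We first linearize the directions along $\mathcal M$. Write $\Delta e=\Delta a+\Delta b$.

**Lemma 10.** *Each scaled direction extends analytically to a neighborhood of $\mathcal M$. Locally uniformly there,*

$$(I+\Omega)\Delta e=-e+O(|\varepsilon|+\|e\|^2),\qquad (\Delta P,\Delta Q)=-(P,Q)+O(|\varepsilon|+\|e\|^2).$$

*Here $I+\Omega$ is invertible, and the operator $\Omega=\Omega(P,Q)$ on $U\oplus U^\perp$ is as follows.*

| Direction | $\Omega(a+b)$ |
|---|---|
| HKM | $a+Q^{-1}bP$ |
| MT | $a+b$ |
| AHO | $0$ |
| NT | $Q^{1/2}aP^{-1/2}+Q^{-1/2}bP^{1/2}$ |

*Proof.* Let $\hat R$ be the expression $R$ formed from the scaled matrices, so that $R=\varepsilon^2D\hat RD^{-1}$.

*HKM and NT.* On $\mathcal M$, the choice $\Delta e=0$, $\Delta P=-P$, $\Delta Q=-Q$ gives $\hat R=0$, so it is the direction. At $\varepsilon=0$, conjugation by $\operatorname{diag}(I,-I)$ shows that $\Delta P$ and $\Delta Q$ are even in $e$. This gives the second estimate.

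To first order in $e$,

$$\hat R_{BN}=e+\Delta e,\qquad \hat R_{NB}^t=Q\,\Delta a+\Delta b\,P .$$

On $\mathcal M$, the matrix $S=\operatorname{diag}(S_B,S_N)$ equals $\operatorname{diag}(Q,I)$ for HKM and $\operatorname{diag}(Q^{1/2},P^{-1/2})$ for NT. Since $\hat R=0$ there, the variation of $S$ does not contribute at first order. The off-diagonal block of (3) becomes

$$e+\Delta e+S_B^{-1}(Q\,\Delta a+\Delta b\,P)S_N=0 .$$

This gives $\Omega$. Unique solvability of the Newton system shows that $I+\Omega$ is invertible.

The remaining two directions are invariant only under orthogonal changes of basis. We may take the original matrices to be $GXG$ and $G^{-1}ZG^{-1}$, where $G=\operatorname{diag}(G_B,G_N)$ is positive diagonal.

*AHO.* Equation (3) now holds with $S=G^2$. It reads

$$\operatorname{sym}(S_B\hat R_{BB})=0,\qquad \operatorname{sym}(S_N\hat R_{NN})=0,\qquad S_B\hat R_{BN}+\varepsilon^2\hat R_{NB}^tS_N=0 .$$

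On $\mathcal M$, this consists of nonsingular Lyapunov equations for $Q+\Delta Q$ and $P+\Delta P$, together with $\Delta e=0$. So the solution extends analytically. At $\varepsilon=0$ we have $\Delta e=-e$, and the same parity argument applies. This reflects the nonsingularity of the AHO Jacobian at the optimum, proved in [2].

*MT.* Solve

$$EE^t=G\hat XG,\qquad E=\begin{pmatrix}E_1&\varepsilon E_2\\E_2^t&E_3\end{pmatrix},\qquad E_1,E_3\succ0 .$$

At $\varepsilon=0$ this is a block Cholesky factorization, with $E_1=G_B$ and $E_3=(G_N\Xi G_N)^{1/2}$. By the implicit function theorem, $E$ is analytic near $\mathcal M$. For small $\varepsilon>0$, the matrix $DE$ is symmetric positive definite, so $DE=(GXG)^{1/2}$.

The MT direction is therefore the Newton direction in $z$, with $\varepsilon$ held fixed and without the trace normalization, for the equation $E^tG^{-1}\hat ZG^{-1}E=0$. At $\varepsilon=0$, the left side is

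$$\begin{pmatrix}\Theta+ee^t&e\,G_N^{-1}E_3\\ E_3G_N^{-1}e^t&E_3G_N^{-2}E_3\end{pmatrix}.$$

The $NN$ block of Newton's equation is a Lyapunov equation for the variation of $E_3$. It is nonsingular because $E_3G_N^{-2}$ has positive eigenvalues, and its solution is $-E_3/2$. The $BN$ block then gives $\Delta e=-e/2$. These two relations give $\Delta P=-P$, and the $BB$ block gives $\Delta Q=-Q$. The solution is unique, so it extends analytically. □

The next lemma shows that this linearization governs every centrally convergent sequence.

**Lemma 11.** *For the HKM, NT and MT directions, if the algorithm converges centrally, then $y_k$ converges to a point of $\mathcal M$.*

*Proof.* The points $y_k$ lie in a compact subset of $\mathcal O$. Since $\sum p_i=n$ and $\alpha p_i\le\lambda$, we have $\alpha|p_i|\le2n$. So the scaled direction has norm $O(1/\alpha)$.

The blocks $\Delta\hat X_{BB}$ and $\Delta\hat Z_{NN}$ are therefore $O(\varepsilon/\alpha)$. Let $\mathcal I$ index the $r$ smallest primal and the $s$ smallest dual eigenvalues among the $p_i$. By the Courant–Fischer theorem, $p_i\le M\varepsilon/\alpha$ for $i\in\mathcal I$. Put

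$$\pi=\max(0,-\min_ip_i),\qquad d^2=\sum_{i\in\mathcal I}p_i^2+\sum_{i\notin\mathcal I}(p_i-1)^2 .$$

We have $|\mathcal I|=n$ and $\sum_{i\notin\mathcal I}(p_i-1)=-\sum_{i\in\mathcal I}p_i$. Also, $\log(1-\xi)\le-\xi-c\xi^2$ on any bounded part of $(-\infty,1)$. Hence (7) yields

$$\begin{aligned}\Phi^+-\Phi&=\sum_{i\in\mathcal I}\log(1-\alpha p_i)+\sum_{i\notin\mathcal I}\log\Big(1-\frac{\alpha(p_i-1)}{1-\alpha}\Big)\\&\le\frac{\alpha^2}{1-\alpha}\sum_{i\in\mathcal I}p_i-c\alpha^2d^2\\&\le M\alpha\varepsilon-\alpha^2\pi-c\alpha^2d^2 .\end{aligned}$$

Now $\sum\alpha_k\varepsilon_k\le2\varepsilon_0$, and $\Phi_k$ is bounded below. Therefore $\sum\alpha_k^2(\pi_k+d_k^2)<\infty$.

Since $\alpha\ge\lambda/(1+d)$, it follows that $d_k\to0$ and $\alpha_k\to\lambda$. Hence the scaled directions are bounded, and $\sum(\varepsilon_k+\pi_k)<\infty$.

The matrix $\pi\hat X-\Delta\hat X$ is positive semidefinite and bounded, and its $BB$ block is $O(\varepsilon+\pi)$. Thus $\|\Delta a\|^2=O(\varepsilon+\pi)$. The same holds for $\Delta b$, so

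$$\sum_k\|\Delta e_k\|^2<\infty. \tag{18}$$

Consider any joint limit point of $y_k$ and the scaled directions. There $\varepsilon=0$ and $\Delta e=0$, so $\Delta\hat X\Delta\hat Z=0$. As $d=0$, the matrices $\hat X+\Delta\hat X$ and $\hat Z+\Delta\hat Z$ have ranks $r$ and $s$. They must equal $ff^t$ and $hh^t$, where $f=\binom I{a^t}$ and $h=\binom bI$. Hence $\hat R=f\,e\,h^t$.

Using $\hat X=ff^t+\operatorname{diag}(0,\Xi)$ and $\hat Z=hh^t+\operatorname{diag}(\Theta,0)$ in Lemma 1, we obtain

$$0=\operatorname{tr}(\hat R\hat X\hat Z)=\|e^te\|^2+\operatorname{tr}(e^t\Theta e)+\operatorname{tr}(e\,\Xi\,e^t).$$

So $e=0$, and $y_k$ approaches a compact part of $\mathcal M$.

Lemma 10 and (18) now give $\sum\|e_k\|^2<\infty$. By Lemma 10 and (6), the increments of $P_k$ and $Q_k$ are $O(\varepsilon_k+\|e_k\|^2)$. They are summable, so $y_k$ converges. □

To carry null sets back to the starting point we need one more lemma. A similar device for gradient steps appears in [4].

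**Lemma 12.** *For all but finitely many $\lambda$, preimages of null sets under the map (2) are null.*

*Proof.* The map has the form $\mathrm{id}+\lambda\phi$, where $\phi=\hat\alpha(\Delta X,\Delta Z)$ is semialgebraic and independent of $\lambda$. By the standard properties of semialgebraic maps [3], $\phi$ is $C^1$ on an open semialgebraic subset of its domain whose complement is null.

For each point $w$ of that subset, $\det(I+\lambda D\phi(w))$ vanishes for only finitely many $\lambda$. So its zero set in $(w,\lambda)$ has dimension at most $\dim\mathcal F^o$. Only finitely many $\lambda$ can then have a fiber of dimension $\dim\mathcal F^o$. For every other $\lambda$, the map is a local diffeomorphism outside a null set. □

*Proof of Theorem 9.* Let $\rho$ denote the spectral radius, and define

$$\lambda^*=1-\min\Big\{1,\ \inf_{\mathcal M}\rho(\Omega)^2\Big\}. \tag{19}$$

The stated values follow from Lemma 10. For HKM, $\Omega$ has the eigenvalue $1$ if $U\neq\{0\}$. If $U=\{0\}$, then $\Omega$ can be made arbitrarily small by the choice of $P$ and $Q$.

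Near $\mathcal M$, the step length $\alpha(y)=\lambda/\max p_i$ is locally Lipschitz, and it equals $\lambda$ on $\mathcal M$. Every $T_\alpha$ fixes $\mathcal M$ pointwise, so $\partial_\alpha T_\alpha=0$ there. Hence, at each $\bar y\in\mathcal M$, the iteration $y\mapsto T_{\alpha(y)}(y)$ has the form required in Lemma 6, with $A=DT_\lambda(\bar y)$.

On the variables $(\varepsilon,e)$, the eigenvalues of $A$ are $\sqrt{1-\lambda}$ and the numbers

$$\frac{1-\lambda+\zeta}{(1+\zeta)\sqrt{1-\lambda}},$$

where $\zeta$ ranges over the eigenvalues of $\Omega$. We have

$$|1-\lambda+\zeta|^2-(1-\lambda)|1+\zeta|^2=\lambda\big(|\zeta|^2-(1-\lambda)\big).$$

So such a number lies inside or outside the unit circle according as $|\zeta|^2$ is less than or greater than $1-\lambda$.

If $\lambda<\lambda^*$, choose $\bar y$ with $\rho(\Omega)^2<1-\lambda$. Near $\bar y$, the vector $(\varepsilon,e)$ contracts geometrically in a suitable norm, while $(P,Q)$ changes by $O(\|(\varepsilon,e)\|)$ at each step. All sufficiently close starts therefore stay near $\bar y$ and converge centrally. This proves (a).

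If $\lambda>\lambda^*$, the direction is not AHO, and Lemma 6 applies at every point of $\mathcal M$. Cover $\mathcal M$ by countably many of the resulting open balls. By Lemma 11, a centrally convergent sequence eventually stays in one of them. Its starting point therefore lies in a countable union of iterated preimages of null sets. Lemma 12 proves (b). □

## 5. THE NT DIRECTION

Call $U$ a *staircase* if there are orthonormal bases $(u_i)$ of $\mathbb R^r$ and $(v_j)$ of $\mathbb R^s$, and real numbers $\sigma_i,\tau_j$ with $\sigma_i\ne\tau_j$ for all $i,j$, such that

$$U=\operatorname{span}\{u_iv_j^t\mid\tau_j>\sigma_i\}.$$

Every subspace is a staircase when $r=1$ or $s=1$. So are $\{0\}$ and $\mathbb R^{r\times s}$.

**Theorem 13.** *Under the Assumption, the NT direction has $\lambda^*=1$ if and only if $U$ is a staircase. If $r,s\ge2$ and $0<k<rs$, almost no $k$-dimensional subspace of $\mathbb R^{r\times s}$ is a staircase.*

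Every subspace $U$ occurs in some problem, since one may take $L=L_0$. For the non-staircase problems, Theorem 9 says that almost every start leaves every wide neighborhood, for all but finitely many fractions close enough to $1$.

*Proof.* Let $Q$ have eigenpairs $(\theta_i,u_i)$ and $P$ have eigenpairs $(\xi_j,v_j)$. Put

$$\kappa_{ij}=\sqrt{\xi_j/\theta_i},\qquad \pi_{ij}=\|\Pi(u_iv_j^t)\|^2 .$$

By Lemma 10,

$$\operatorname{tr}\Omega=\sum_{i,j}\Big(\frac{\pi_{ij}}{\kappa_{ij}}+(1-\pi_{ij})\kappa_{ij}\Big). \tag{20}$$

Suppose that $U$ is a staircase. Take $\theta_i=c(t)\exp(t\sigma_i)$ and $\xi_j=c(t)\exp(t\tau_j)$, where $c(t)$ normalizes the total trace. Then $\Omega$ is diagonal in the basis $u_iv_j^t$ and tends to zero as $t\to\infty$. By (19), $\lambda^*=1$.

Conversely, suppose that $\rho(\Omega)\to0$ along a sequence. Then every term of (20) tends to zero. In particular, $\kappa_{ij}\ne1$ eventually.

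Pass to a subsequence along which the bases converge and all signs of $\xi_j-\theta_i$ are constant. Then $\pi_{ij}\to1$ where $\xi_j>\theta_i$, and $\pi_{ij}\to0$ elsewhere. So $U$ is a staircase in the limiting bases.

For the last assertion, let $H_1,\dots,H_k$ be an orthonormal basis of $U$, and put

$$\chi(U)=\Big\|\sum_lH_lH_l^t\Big\|^2 .$$

This is an analytic function on the connected Grassmannian, and it is an integer at every staircase. It is not constant. To see this, let $E_{ij}$ be the matrix units, and take the span of $\cos\varphi\,E_{11}+\sin\varphi\,E_{22}$ and $k-1$ matrix units other than $E_{11}$ and $E_{22}$. Then $\chi$ varies with $\varphi$. Hence $\chi$ is an integer only on a null set. □

## 6. CONCLUDING REMARKS

The example of [17] has $r=s=m=1$. Its HKM failure is thus an instance of Theorem 3(a), which applies to almost every start and does not require the start to be near the boundary. Decreasing the fraction improves the accuracy at which the algorithm stalls, but does not restore convergence. Since that accuracy is exponential in $1/\lambda$, the failure may be invisible in fixed precision when $\lambda$ is small.

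The comparison of directions depends on the question asked. The NT threshold equals $1$ on that example because $U$ is automatically a staircase. The AHO direction, whose continuous trajectories can fail far from the optimum, is the only one of the four with threshold $1$ on every problem satisfying the Assumption.

Two gaps remain. First, Theorem 3 does not cover $r\ge2$ with $m$ strictly between its extreme values. Lemmas 4 and 5 hold there, but we have no substitute for the conserved spectrum of Lemma 7, which plays the same role as the spectrum in the Toda flow [7]. For these problems we obtain only an open set of failing starts and Theorem 9.

Second, Theorem 9(b) proves loss of centrality, not failure to converge. We have not excluded a set of positive measure from which the iterates converge while violating (17).
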